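# The $k$-Median LP Recovers Any Number of Disjoint Balls in Dimension Nine and Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming (LP) relaxation of $k$-median often returns an integral clustering, and the stochastic ball model is the standard setting for explaining why. Awasthi et al. (2015) stated that the LP recovers the clusters whenever the balls are disjoint. Del Pia and Ma (2021) refuted this in the plane, and proved recovery for $k$ unit balls in $\mathbb R^m$ when the centres are $2+C\sqrt{k\log m/m}$ apart. We show that disjointness is enough in every dimension $m\ge9$, for any number of balls and with a different radial law allowed in each. We also show that the statement is false in every dimension $m\le5$, which leaves only $m=6,7,8$ undecided. The proof combines a direction-dependent dual certificate with Blichfeldt's packing inequality. In high dimension it also tolerates cluster sizes that differ by a factor of order $m$, which is optimal.

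## 1 Introduction

The $k$-median objective selects $k$ of the data points $x_1,\dots,x_N\in\mathbb R^m$ so as to minimize the total distance from the data to the selected points. The problem is NP-hard, and its usual relaxation is

$$
\min_{Y,Z}\ \sum_{p,i}|x_p-x_i|\,Z_{pi}\quad\text{subject to}\quad \sum_pZ_{pi}=1,\quad 0\le Z_{pi}\le Y_p,\quad \sum_pY_p=k. \tag{1}
$$

Here $|\cdot|$ is the Euclidean norm, $Y_p$ is the extent to which $x_p$ is selected, and $Z_{pi}$ assigns $x_i$ to $x_p$. An integral solution of (1) is an optimal clustering together with a proof of its optimality.

Integrality is usually studied in the stochastic ball model [1], where each cluster is sampled from a rotation-invariant law on a unit ball. Let $\Delta$ be the smallest distance between two centres. Awasthi et al. [2] stated that

$$
\Delta>2\quad\Longrightarrow\quad\text{(1) recovers the clusters with probability tending to one.} \tag{2}
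$$

No smaller constant is possible, since large uniform samples from overlapping balls cannot be separated by a hyperplane.

Del Pia and Ma [3] found a planar counterexample to (2). For general radial laws they proved recovery when $\Delta>3.29$, and also when $\Delta>2+C\sqrt{k\log m/m}$. Neither condition reaches 2 in any fixed dimension, and the second deteriorates as clusters are added. Is there a dimension in which (2) is true? Must the separation grow with $k$?

In this paper we prove (2) for all $m\ge9$ and all $k$ (Theorem 1). We disprove it for all $m\le5$, where the $k$-median objective itself can prefer a different clustering (Theorem 2). We then determine, up to a constant, how unequal the cluster sizes may be (Proposition 1). We do not settle dimensions 6, 7 and 8.

## 2 The Stochastic Ball Model

Fix centres $c_1,\dots,c_k\in\mathbb R^m$, with $k\ge2$ and $\Delta=\min_{a\ne b}|c_a-c_b|>2$. Let $B_r$ be the closed ball of radius $r$ about the origin. Let $\mu_a$ be a rotation-invariant law on $B_1$ with $\mu_a(\{0\})=0$ and $\mu_a(B_r)>0$ for all $r>0$. Cluster $C_a$ consists of $n_a$ points

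$$
x_i=c_a+r_iu_i,\qquad r_iu_i\sim\mu_a,\quad |u_i|=1,
$$

and all points are independent. Write $n=\min_an_a$, $\omega_a=n_a/n$ and $\omega=\max_a\omega_a$. Statement (2) concerns equal sizes and a common law.

The *medoid* of a cluster is the point of the cluster with the smallest total distance to the others. We say that (1) *recovers the clusters* if its unique optimum selects the $k$ medoids and assigns each point to the medoid of its own cluster.

Throughout, $u$ is uniform on the unit sphere, $e$ is a fixed unit vector, $W=\langle u,e\rangle$ and $D_t=|te-u|$. The coordinate $W$ has the Pearson Type II density proportional to $(1-w^2)^{(m-3)/2}$ [4]. Put $\psi_m(y)=\mathbb E(y-1+W)_+$. Expanding the square gives, for $\tau,\rho>0$,

$$
\mathbb E\big(r^2-|\tau e-\rho u|^2\big)_+=2\tau\rho\;\psi_m\!\Big(\frac{r^2-(\tau-\rho)^2}{2\tau\rho}\Big). \tag{3}
$$

The following averaged form of Blichfeldt's inequality [5] is what makes our bounds independent of $k$. It is proved in App. A.

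**Lemma 1.** *Let $H_\rho(\tau)=\mathbb E(1-\frac12|\tau e-\rho u|^2)_+$. For every $z\in\mathbb R^m$ and every $a$,*

$$
\sum_{b\ne a}H_\rho(|z-c_b|)\le\tfrac12\big(\rho^2+|z-c_a|^2\big).
$$

Nellore and Ward [1] introduced the model and obtained recovery at $\Delta\ge3.75$ for a closely related LP. Besides the bounds quoted above, Del Pia and Ma [3] proved (2) for densities that decrease with the radius, and treated unequal sizes under larger separations. We use the same duality framework as [2, 3]. The semidefinite relaxation of $k$-means has also been studied in this model [2, 6, 7], and it needs a separation strictly above 2 in every dimension [7].

## 3 A Dual Certificate for Disjoint Balls

A dual solution of (1) gives each point a *bid* $\alpha_i$, and a location $z$ collects $\sum_i(\alpha_i-|z-x_i|)_+$. Recovery follows if each bid reaches only its own medoid, the medoids collect equal amounts, and every other data point collects less.

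The recovery proofs in [2, 3] use bids that are constant on each cluster. Such a bid is at most about $\Delta-1$. If the mass lies near the boundary spheres and $\Delta$ is close to 2, the centres then collect almost nothing. We instead lower the bid only in directions that point at a nearby ball.

Set $A=1.075$ and $\lambda=0.074$, and define

$$
d_a(u)=\min_{b\ne a}|c_a+u-c_b|,\qquad \beta_a(u)=\min\Big\{h_a,\ \frac{d_a(u)-1}{2}\Big\}.
$$

The level $h_a\in[\lambda/\omega_a,A-1]$ is chosen so that $\omega_a\mathbb E\beta_a(u)=\lambda$. Up to a small correction, the point $c_a+ru$ will bid $r+\beta_a(u)$.

**Theorem 1 (Disjoint balls are recovered).** *Let $m\ge9$, $k\ge2$, $\Delta>2$ and $n_1=\dots=n_k=n$. Put $\xi=10^{-6}\min\{\Delta-2,\,0.1\}^2$. Then (1) recovers the clusters with probability at least*

$$
1-k(n+1)e^{-n\xi^2}-\sum_{a}\big(1-\mu_a(B_\xi)\big)^n .
$$

*In particular, (2) holds in every dimension $m\ge9$.*

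By the triangle inequality, $r-|z-c_a-ru|$ is nondecreasing in $r$. Points on the boundary sphere are therefore the worst case for every radial law, and it is enough to study

$$
G(z)=\sum_a\omega_aG_a(z),\qquad G_a(z)=\mathbb E\big(1+\beta_a(u)-|z-c_a-u|\big)_+ .
$$

Theorem 1 follows at once from the next two lemmas.

**Lemma 2.** *For $m\ge9$ the levels $h_a$ exist. If $\omega=1$, then for every $a$,*

$$
G(z)\le\lambda-5\cdot10^{-5}\,|z-c_a|^2\qquad\text{whenever }|z-c_a|\le1. \tag{4}
$$

**Lemma 3.** *Let $m\ge9$ and suppose that (4) holds. Put $\varepsilon=\min\{\Delta-2,\,0.1/\omega\}$ and $\xi=10^{-6}\varepsilon^2$. Then (1) fails to recover the clusters with probability at most*

$$
(N+k)e^{-n\xi^2}+\sum_a\big(1-\mu_a(B_{\xi/\omega})\big)^n .
$$

The proof of Lemma 2, in App. B, bounds the contribution of each foreign ball by a multiple of $H_\rho$ and then applies Lemma 1. These comparisons improve as $m$ grows, so only $m=9$ has to be checked. In that dimension the density of $W$ is a polynomial. Lemma 3 is proved in App. C.

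## 4 Counterexamples in Low Dimension

In low dimension, balls can be packed so densely that their centres stop being the best representatives of their boundaries.

**Theorem 2 (Failure for $m\le5$).** *For each $m\le5$ there are $k$, centres with $\Delta>2$, and a common rotation-invariant law with a positive continuous density on $B_1$, with the following property. For equal cluster sizes $n\to\infty$, with probability tending to one, some integral solution of (1) is strictly cheaper than assigning every cluster to its medoid.*

No tighter relaxation can repair this failure. The centres come from the checkerboard lattice $\mathsf D_m=\{x\in\mathbb Z^m:\sum_jx_j\text{ is even}\}$, and the cheaper solution is a translate of them.

**Lemma 4.** *Let $\Lambda=\sqrt2\,\mathsf D_m$ for $2\le m\le5$, and $\Lambda=2\mathbb Z$ for $m=1$. Some $v\in B_1$ satisfies $\mathbb E\operatorname{dist}(u,\Lambda+v)<1$.*

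These lattices have minimum distance 2. The requirement $v\in B_1$ matters because only data points may be selected. Both proofs are in App. D.

## 5 Application to Unequal Cluster Sizes

A large cluster can use a lower level $h_a$ and still collect $\lambda$. This works as long as $h_a$ is at least of order $1/m$.

**Proposition 1 (Imbalance of order $m$).**

1. *If $\omega\le m/250$, then (4) holds for all $k$ and all $\Delta>2$, so the guarantee of Lemma 3 applies.*
2. *If $k=2$, $2<\Delta\le3$ and $n_1=25m\,n_2$, then for some common law recovery fails with probability tending to one.*

The proof is in App. E.

## 6 Conclusion

From dimension nine onward, the $k$-median LP recovers any number of equally sampled balls as soon as they are disjoint. Up to dimension five, even the exact $k$-median optimum can fail to do so. Both results rest on sphere packing: the first on Blichfeldt's upper bound, and the second on a dense lattice. Dimensions 6, 7 and 8 remain open, and sharper packing inequalities are a natural tool for them.

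## References

[1] A. Nellore and R. Ward. Recovery guarantees for exemplar-based clustering. arXiv:1309.3256.

[2] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: integrality of clustering formulations. ITCS 2015. arXiv:1408.4045.

[3] A. Del Pia and M. Ma. $k$-median: exact recovery in the extended stochastic ball model. arXiv:2109.02547.

[4] K.-T. Fang, S. Kotz and K. W. Ng. *Symmetric Multivariate and Related Distributions*. Chapman and Hall, 1990.

[5] H. F. Blichfeldt. The minimum value of quadratic forms, and the closest packing of spheres. *Mathematische Annalen* 101, 1929.

[6] T. Iguchi, D. G. Mixon, J. Peterson and S. Villar. Probably certifiably correct $k$-means clustering. arXiv:1509.07983.

[7] X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. arXiv:1710.06008.

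[8] S. Sklaviadis, T. Möllenhoff, A. F. T. Martins, M. A. T. Figueiredo and M. E. Khan. A Stein identity for $q$-Gaussians with bounded support. arXiv:2603.03673.

[9] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, 3rd edition, Chapters 20–21. Springer, 1999.

## A Packing and Pearson II Comparisons

**Proof of Lemma 1.** Suppose that exactly $\ell\ge1$ centres lie within distance $\sqrt2$ of a point $x$. Summing over these centres,

$$
2\ell(\ell-1)\le\sum_{b<b'}|c_b-c_{b'}|^2\le\ell\sum_b|x-c_b|^2 .
$$

Hence $\sum_{b=1}^k(1-\frac12|x-c_b|^2)_+\le1$ for every $x$, which is Blichfeldt's inequality. Average over $x=z+\rho u$, and use $H_\rho(t)\ge1-\frac12(\rho^2+t^2)$ for the term $b=a$. ∎

Define $g_m(t)=\mathbb E(A-D_t)_+$ and

$$
y(\tau)=\frac{A^2-(\tau-1)^2}{2\tau},\qquad y_\rho(\tau)=\frac{2-(\tau-\rho)^2}{2\tau\rho},
$$

$$
R_m(q,y)=\frac{\psi_m(qy)}{\psi_m(y)},\qquad \theta_m(\tau)=\frac{g_m(\tau)}{\tau\,\psi_m(y(\tau))}.
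$$

By (3), $H_\rho(\tau)=\tau\rho\,\psi_m(y_\rho(\tau))$.

Increasing $m$ reweights the law of $W$ by a power of $1-W^2$. This is the escort relation between Pearson II laws (see [8, Lemma 2]), and it gives the following comparisons.

**Lemma 5.** *Let $m\ge3$.*

1. *$g_m(t)$ and $\psi_m(y)$ are nonincreasing in $m$.*
2. *For $0<q\le1$, $R_m(q,y)$ is nondecreasing in $y\in(0,2]$. If $qy\le1$, it is nonincreasing in $m$.*
3. *For $1\le\tau<1+A$, $\theta_m(\tau)$ is nonincreasing in both $\tau$ and $m$.*

*Proof.* The reweighting makes $|W|$ stochastically smaller. Since $W$ is symmetric, the expectation of a convex function of $W$ cannot increase. Both integrands in part 1 are convex in $W$.

Let $\pi_{m,y}$ be the law on $[0,1]$ with density proportional to $(1-w)[w(2-yw)]^{(m-3)/2}$. Increasing $y$ multiplies this density by a nonincreasing function of $w$. If $y\le1$, increasing $m$ multiplies it by a nondecreasing function. So the $\pi_{m,y}$-mean of a nonincreasing function is nondecreasing in $y$ and, for $y\le1$, nonincreasing in $m$. Substituting $1-W=yw$ gives

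$$
R_m(q,y)=\int\frac{(q-w)_+}{1-w}\,d\pi_{m,y},\qquad
\theta_m(\tau)=\int\frac{2\,d\pi_{m,y(\tau)}}{A+\sqrt{A^2w+(\tau-1)^2(1-w)}} .
$$

Both integrands are nonincreasing in $w$. The second is also nonincreasing in $\tau$, and $y(\tau)<1$ decreases with $\tau$. This proves everything except the monotonicity of $R_m$ in $m$ when $qy\le1<y$. In that case,

$$
\frac1{R_m(q,y)}=\frac1{R_m(qy,1)}+\frac1{\psi_m(qy)}\int_0^{y-1}\mathbb P(W>-s)\,ds,
$$

and both terms are nondecreasing in $m$. ∎

We will use the following consequence. Let $m\ge9$, $\rho\in\{0.7,1\}$, $0<q\le0.6$ and $1\le\tau_0\le\tau<1+A$. If $y(\tau)\le q\,y_\rho(\tau)$, then, since $y_\rho$ is decreasing,

$$
g_m(\tau)\le\frac{\theta_9(\tau_0)\,R_9(q,y_\rho(\tau_0))}{\rho}\;H_\rho(\tau). \tag{5}
$$

For $\tau\ge1+A$ we have $g_m(\tau)=0$.

For $m=9$ the density of $W$ is $\frac{35}{32}(1-w^2)^3$. Therefore, for $0\le y\le2$ and $0<t<1+A$,

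$$
\psi_9(y)=\tfrac7{16}\,y^5Q(y),\qquad Q(y)=1-y+\tfrac5{14}y^2-\tfrac5{112}y^3\le1, \tag{6}
$$

$$
g_9(t)=\frac{35}{2048\,t^7}\int_{|1-t|}^{\min\{A,1+t\}}(A-s)\,s\,\big[(s^2-(1-t)^2)((1+t)^2-s^2)\big]^3\,ds. \tag{7}
$$

## B Proof of Lemma 2

**Existence of the levels.** For $0<s\le0.15$ define

$$
S_a(s)=\sum_{b\ne a}\mathbb E\big(1+s-|c_a-c_b+u|\big)_+ .
$$

Fix $\tau\ge2$ and put $q=s(2+s)$. Since $D_\tau\ge1$,

$$
(1+s-D_\tau)_+\le\frac{((1+s)^2-D_\tau^2)_+}{2+s}.
$$

Also $(1+s)^2-(\tau-1)^2\le q\,(2-(\tau-1)^2)$ and $y_1(\tau)\le\frac14$. By (3) and Lemma 5,

$$
\mathbb E(1+s-D_\tau)_+\le\frac{2}{2+s}\,R_m(q,\tfrac14)\,H_1(\tau).
$$

Applying Lemma 1 at $z=c_a$, and then Lemma 5 and (6), we obtain

$$
S_a(s)\le\frac{R_m(q,\frac14)}{2+s}\le s^5(2+s)^4\,\frac{Q(q/4)}{Q(1/4)}. \tag{8}
$$

As $Q(1/4)>0.7716$ and $Q(0.080625)<0.9217$, this gives $S_a(0.15)<0.002$. At the level $h_a=0.075$ we would therefore have

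$$
\mathbb E\beta_a=0.075-\tfrac12\mathbb E(1.15-d_a)_+\ge0.075-\tfrac12S_a(0.15)>\lambda .
$$

At the level $h_a=\lambda/\omega_a$ we would have $\mathbb E\beta_a\le\lambda/\omega_a$. The required level exists by continuity.

**Three general bounds.** Let $t=|z-c_a|\le1$ and $D=|z-c_a-u|\le1+t$. We have $(1+\beta_a-D)_+=\beta_a-\min\{D-1,\beta_a\}$, and

$$
\min\{D-1,\beta_a\}\ge\min\{D-1,h_a\}-\Big(\min\{t,h_a\}-\frac{d_a-1}2\Big)_+ .
$$

Taking expectations gives

$$
G_a(z)\le\mathbb E\beta_a-\mathbb E\min\{D_t-1,h_a\}+\tfrac12S_a(2\min\{t,h_a\}). \tag{9}
$$

For $b\ne a$ and $x=c_b+u$ we have $d_b(u)\le|x-c_a|$. Hence $1+\beta_b(u)-|z-x|\le\frac12(1+2t-|x-c_a|)$, and for $t\le\lambda$,

$$
\sum_{b\ne a}G_b(z)\le\tfrac12S_a(2t). \tag{10}
$$

Finally, $D_t^2-(1-tW)^2=t^2(1-W^2)$ and $D_t+1-tW\le2+2t$. Therefore

$$
\phi(t):=\mathbb ED_t-1\ge\frac{m-1}{m}\cdot\frac{t^2}{2+2t}. \tag{11}
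$$

**Locations near a centre.** For the rest of this appendix, $\omega=1$. Let $t\le\lambda$, so that $t\le h_a$. By (11), $\phi(t)\ge0.41t^2$. By (8), $S_a(2t)\le887t^5\le0.36t^2$. Adding (9) and (10),

$$
G(z)\le\lambda-\phi(t)+S_a(2t)\le\lambda-0.05t^2 .
$$

**The remaining locations.** It suffices to show that $G(z)\le0.07395$ for $\lambda\le t\le1$. We cover this range by the intervals $[t_-,t_+]$ of Table 1. For $t$ in such an interval, every other centre is at a distance $\tau\ge\tau_0:=2-t_+$ from $z$.

We first check that $g_m(\tau)\le\nu H_\rho(\tau)$ for all $\tau\ge\tau_0$, with $\rho$ and $\nu$ as listed. Writing $x=\tau-1$, the hypothesis of (5) reads

$$
\rho(A^2-x^2)\le q\big(2-(x+1-\rho)^2\big).
$$

- In rows 1–5, $\rho=1$. Take $q=\frac{A^2-(1-t_+)^2}{2-(1-t_+)^2}$. The hypothesis holds because $\frac{A^2-x^2}{2-x^2}$ decreases on $[0,A]$.
- In rows 6–10, $\rho=0.7$. Take $q=0.47$. The hypothesis becomes $0.23x^2-0.282x+0.0887625\ge0$, and this quadratic has negative discriminant.
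- In row 11, $\rho=0.7$, and row 10 already covers $\tau\ge1.15$. For $0\le x\le0.15$ take $q=0.442$. The hypothesis becomes $0.258x^2-0.2652x+0.0352825\ge0$. This quadratic decreases on $[0,0.15]$ and is positive at $0.15$.

In every row $\nu\ge\theta_9(\tau_0)R_9(q,y_\rho(\tau_0))/\rho$, so (5) gives the claimed comparison.

Since $1+\beta_b\le A$, we have $G_b(z)\le g_m(|z-c_b|)$ for every $b$. Lemmas 1 and 5 now give

$$
G(z)\le\Gamma(t):=g_9(t)+\tfrac\nu2(\rho^2+t^2).
$$

We next show that $\Gamma(t)+t^2/2$ is convex on $[0,1]$. In dimension nine, $g_9(t)=A-\mathbb ED_t+\mathbb E(D_t-A)_+$, and the last term is convex. For $t<1$, Jensen's inequality and Newton's shell theorem give

$$
\frac{d^2}{dt^2}\mathbb ED_t=\mathbb E\frac{1-W^2}{D_t^3}\le\mathbb ED_t^{-1}\le(\mathbb ED_t^{-7})^{1/7}=1 .
$$

This proves the convexity. It follows that on $[t_-,t_+]$,

$$
\Gamma(t)\le\max\{\Gamma(t_-),\Gamma(t_+)\}+\tfrac18(t_+-t_-)^2. \tag{12}
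$$

| Row | $[t_-,t_+]$ | $\rho$ | $\theta_9(\tau_0)$ | $R_9(q,y_\rho(\tau_0))$ | $\nu$ | $g_9(t_-)$ | Bound (12) |
|---|---|---|---|---|---|---|---|
| 1 | [0.074, 0.1] | 1 | 0.956 | 0.00262 | 0.00252 | 0.07257 | 0.07393 |
| 2 | [0.1, 0.15] | 1 | 0.963 | 0.00573 | 0.0056 | 0.07062 | 0.0738 |
| 3 | [0.15, 0.2] | 1 | 0.970 | 0.0101 | 0.0099 | 0.0668 | 0.0722 |
| 4 | [0.2, 0.25] | 1 | 0.977 | 0.0156 | 0.0153 | 0.0639 | 0.0722 |
| 5 | [0.25, 0.3] | 1 | 0.984 | 0.0219 | 0.0216 | 0.0615 | 0.0733 |
| 6 | [0.3, 0.4] | 0.7 | 0.997 | 0.0315 | 0.045 | 0.0592 | 0.0735 |
| 7 | [0.4, 0.5] | 0.7 | 1.010 | 0.0341 | 0.050 | 0.0542 | 0.0717 |
| 8 | [0.5, 0.6] | 0.7 | 1.021 | 0.0372 | 0.055 | 0.0483 | 0.0699 |
| 9 | [0.6, 0.7] | 0.7 | 1.031 | 0.0411 | 0.061 | 0.0417 | 0.0689 |
| 10 | [0.7, 0.85] | 0.7 | 1.043 | 0.0488 | 0.073 | 0.0347 | 0.0733 |
| 11 | [0.85, 1] | 0.7 | 1.048 | 0.0467 | 0.073 | 0.0246 | 0.0730 |

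*Table 1. The columns $\theta_9$, $R_9$ and $g_9$ are upper bounds on rational numbers given explicitly by (6) and (7). The bound on $g_9(t_+)$ is in the next row, and $g_9(1)\le0.0158$.*

Every entry of the last column is below $0.07395$, which proves (4). ∎

## C Proof of Lemma 3

We may assume $n\xi\ge3$, since otherwise the stated bound exceeds one.

Each cluster almost surely has a unique medoid $p_a$. Indeed, condition on everything except the direction of a third point of the cluster. A tie between two given distinct points confines that third point to a sheet of a hyperboloid, a hyperplane or a ray. Each of these meets its sphere in a null set.

**Concentration.** For $i\in C_a$ write $\beta_i=\beta_a(u_i)$, and define

$$
\widehat G(z)=\frac1n\sum_i(r_i+\beta_i-|z-x_i|)_+,\qquad L_a(z)=\frac1n\sum_{i\in C_a}(r_i+\beta_i-|z-x_i|)\le\widehat G(z).
$$

The term of $\widehat G(z)$ indexed by $i\in C_a$ is at most $(1+\beta_i-|z-c_a-u_i|)_+\le A$. Condition on $z=x_p$. The bounding variables with $i\ne p$ are independent. Their total mean is at most $nG(z)\le n\lambda$, so their total variance is at most $An\lambda$. The term $i=p$ contributes at most $A/n\le\xi/2$. Bernstein's inequality gives

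$$
\mathbb P\big(\widehat G(x_p)>G(x_p)+\xi\big)\le\exp\Big(-\frac{n\xi^2}{8A(\lambda+\xi/6)}\Big)\le e^{-n\xi^2}.
$$

Similarly, $L_a(c_a)=\frac1n\sum_{i\in C_a}\beta_i$ has mean $\lambda$, and it is below $\lambda-\xi$ with probability at most $e^{-n\xi^2}$. So, outside an event of the stated probability:

- $\widehat G(x_p)\le G(x_p)+\xi$ for all $p$;
- $L_a(c_a)\ge\lambda-\xi$ for all $a$;
- every $C_a$ has a point within $\xi/\omega$ of $c_a$.

**The bids.** The function $L_a$ is $\omega_a$-Lipschitz, and $p_a$ maximizes it over $C_a$. Together with (4), this gives

$$
\gamma_a:=L_a(p_a)-(\lambda-2\xi)\in[0,3\xi].
$$

For $i\in C_a$ set $\alpha_i=r_i+\beta_i-\gamma_a/\omega_a$. Let $K(z)=\frac1n\sum_i(\alpha_i-|z-x_i|)_+\le\widehat G(z)$, and consider a data point $z$ of cluster $a$.

If $|z-c_a|\ge\varepsilon/4$, then (4) gives

$$
K(z)\le\widehat G(z)\le\lambda-3.125\,\xi+\xi<\lambda-2\xi .
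$$

Since $\widehat G(p_a)\ge L_a(p_a)\ge\lambda-2\xi$, this also shows that $|p_a-c_a|<\varepsilon/4$.

Now let $|z-c_a|<\varepsilon/4$. Every $\beta_i$ is at least $\varepsilon/2$, so $\alpha_i>|z-x_i|$ for $i\in C_a$. For $i\in C_b$ with $b\ne a$,

$$
|z-x_i|\ge r_i+(d_b(u_i)-1)-\varepsilon/4\ge r_i+\beta_i+\varepsilon/4>\alpha_i .
$$

Thus $K(z)=L_a(z)-\gamma_a\le\lambda-2\xi$, with equality exactly when $z=p_a$.

**Duality.** Every feasible $(Y,Z)$ satisfies

$$
\sum_{p,i}|x_p-x_i|Z_{pi}\ \ge\ \sum_i\alpha_i-n\sum_pY_pK(x_p)\ \ge\ \sum_i\alpha_i-nk(\lambda-2\xi).
$$

The medoid solution attains equality throughout. For any optimum, equality in the second step forces $Y$ to be supported on the medoids. Equality in the first step forces $Z_{pi}=0$ whenever $\alpha_i<|x_p-x_i|$. So every point is assigned entirely to its own medoid, and the optimum is unique. ∎

## D Proofs of the Counterexamples

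**Proof of Lemma 4.** For $m=1$ take $v=1$. For $m\ge2$, let $f(x)=\operatorname{dist}(x,\Lambda)$ and $F(v)=\mathbb Ef(u-v)$. Let $X$ be uniform on $\mathbb R^m/\Lambda$ and put $T=f(X)$. Then $\mathbb EF(X)=\mathbb ET$. Also $\mathbb P(T\le s)=\delta s^m$ for $s\le1$, where $\delta<1$ is the packing density.

We recall the second moment of $T$ [9]. To find the nearest point of $\mathsf D_m$, round each coordinate, and if the parity is wrong, round the worst coordinate the other way. For a uniform point, the rounding errors $\eta_j$ are independent and uniform on $[-\frac12,\frac12]$. The parity is wrong with probability $\frac12$, independently of them. The correction adds $1-2\max_j|\eta_j|$ to the squared distance, and this has mean $1/(m+1)$. After scaling by $\sqrt2$,

$$
\mathbb ET^2=\frac m6+\frac1{m+1}.
$$

*The cases $m=2,3,4$.* Suppose that $F\ge1$ on $B_1$. Since $F$ is periodic and 1-Lipschitz, $F\ge1-(f-1)_+$ everywhere. Averaging gives $\mathbb E[T+(T-1)_+]\ge1$. But $T+(T-1)_+\le T^2+(T-T^2)\mathbf 1_{T\le1}$, so

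$$
\mathbb E[T+(T-1)_+]\le\frac m6+\frac1{m+1}+\frac{\delta\,m}{(m+1)(m+2)}<1,
$$

a contradiction.

*The case $m=5$.* Here $\mathbb ET^2=1$ and $\delta=\sqrt2\pi^2/30=0.4652\ldots$. Put $\sigma=1-\mathbb ET$, so that $2\sigma=\mathbb E(1-T)^2$. We have $\mathbb E(1-T)_+=\delta/6$ and $\mathbb E(1-T)_+^2=\delta/21$. Applying Cauchy–Schwarz on $\{T>1\}$,

$$
2\sigma\ge\frac\delta{21}+\frac{(\delta/6-\sigma)^2}{1-\delta}.
$$

If $\sigma\le0.014$, the right side exceeds $0.029$. Hence $\sigma>0.014$.

Now let $v$ be uniform on the unit sphere. The Fourier modes of $f$ are indexed by $\zeta\in\mathsf D_5^*=\mathbb Z^5\cup(\mathbb Z+\frac12)^5$, and have angular frequency $x_\zeta=\sqrt2\pi|\zeta|$. The characteristic function of the unit sphere in $\mathbb R^5$ is $j(x)=3(\sin x-x\cos x)/x^3$. Parseval's identity gives $\sum_\zeta x_\zeta^2|\hat f(\zeta)|^2=\mathbb E|\nabla f(X)|^2=1$. By Cauchy–Schwarz, which also yields absolute convergence,

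$$
|\mathbb EF(v)-\mathbb ET|^2=\Big|\sum_{\zeta\ne0}\hat f(\zeta)\,j(x_\zeta)^2\Big|^2\le\sum_{\zeta\ne0}\frac{j(x_\zeta)^4}{x_\zeta^2}. \tag{13}
$$

The nonzero vectors with $|\zeta|<2$ have squared norms $1,\frac54,2,3,\frac{13}4$, with multiplicities $10,32,40,80,160$. On the first two shells, $|j|\le0.008$ and $|j|\le0.055$ respectively. Together they contribute less than $1.2\cdot10^{-5}$ to (13).

For $|\zeta|^2\ge2$, the bound $j(x)^2\le9(1+x^2)/x^6$ shows that each term is at most $2.85\cdot10^{-5}|\zeta|^{-10}$. The function $|x|^{-10}$ is subharmonic on $\mathbb R^5\setminus\{0\}$, and the open balls of radius $\frac12$ about the points of $\mathsf D_5^*$ are disjoint. Consequently,

$$
\sum_{|\zeta|^2\ge2}|\zeta|^{-10}\le\frac{40}{2^5}+\frac{80}{3^5}+\frac{160}{(13/4)^5}+2^5\int_{3/2}^\infty5r^{-6}\,dr<6.24 .
$$

So (13) is less than $1.9\cdot10^{-4}<0.014^2$. Therefore $\mathbb EF(v)<1-\sigma+0.014<1$. ∎

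**Proof of Theorem 2.** By Lemma 4 and continuity, there is $v$ with $|v|<1$ and $F(v)=\mathbb E\operatorname{dist}(u,\Lambda+v)<1$. Take as centres the points of $(1+\eta)(\Lambda\cap[-L,L]^m)$, with $\eta>0$, and consider the representatives $c_a+v$.

First set $\eta=0$ and let the law be uniform on the sphere. All but a fraction $O(1/L)$ of the clusters have expected cost $F(v)$ per point, and the others have cost at most 2. Fix $L$ so that the average cost is below 1. By symmetry and convexity, serving a whole cluster from a single location costs at least $\mathbb E|x-c_a|=1$ per point.

This strict inequality persists for small $\eta>0$, and for a rotation-invariant law with a positive continuous density that is weakly close to the uniform law on the sphere. As $n\to\infty$, the sample contains points arbitrarily close to every $c_a+v$. The empirical costs converge uniformly over bounded sets of representatives, which proves the theorem. ∎

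## E Proof of Proposition 1

**Part 1.** Here $m\ge250$. Put $E_m=0.83^{(m-3)/2}$, so that $\omega E_m\le10^{-9}$. For $y\le1$ and $q\le0.58$, rescaling the variable $1-W$ by $q$ in the integral for $\psi_m(qy)$ gives

$$
R_m(q,y)\le q^2\,[q(2-q)]^{(m-3)/2}\le q^2E_m .
$$

By (8), $S_a(s)\le3s^2E_m$. For $1\le\tau<1+A$ we have $y(\tau)\le0.58\,y_1(\tau)$, $y_1(\tau)\le1$ and $\theta_m(\tau)\le1.048$. Hence $g_m(\tau)\le E_mH_1(\tau)$ for all $\tau\ge1$.

Let $t=|z-c_a|\le1$. Bound $G_a$ by (9). Bound the other clusters by (10) if $t\le\lambda$, and by Lemma 1 if $t>\lambda$. In both cases,

$$
G(z)\le\lambda-\omega_a\,\mathbb E\min\{D_t-1,h_a\}+400\,\omega E_m\,t^2. \tag{14}
$$

By (11), $\phi=\phi(t)\ge2t^2/9$. Since $|D_t-\sqrt{1+t^2}|\le2t|W|$ and $h_a\ge\lambda/\omega\ge18/m$,

$$
\operatorname{Var}D_t\le4t^2/m\le h_a\phi .
$$

Let $X=h_a+1-D_t$. Then $\mathbb EX=h_a-\phi$, and $\mathbb EX^2\le(h_a-\phi)^2+h_a\phi\le\max\{h_a,\phi\}^2$. It follows that

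$$
\mathbb E\min\{D_t-1,h_a\}=h_a-\tfrac12\big(\mathbb EX+\mathbb E|X|\big)\ge\tfrac12\min\{h_a,\phi\}.
$$

Because $\omega_ah_a\ge\lambda$ and $\omega_a\ge1$, the subtracted term in (14) is at least $\frac12\min\{\lambda,2t^2/9\}\ge0.037t^2$. This proves (4).

**Part 2.** Start with the uniform law on the sphere, and put $t=\mathbb E|W|$. Hölder's inequality gives $t^2\ge(\mathbb EW^2)^3/\mathbb EW^4\ge1/(3m)$. Place the two representatives at $c_1\pm te$.

The first cluster then costs at most $\sqrt{1-t^2}\le1-1/(6m)$ per point, and the second at most 5. Serving each cluster from its centre costs 1 per point. The saving is at least $n_1/(6m)-4n_2=n_2/6>0$. We pass to a nearby law with a positive density, and then to the sample, as in the proof of Theorem 2. ∎
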